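\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand\R{{\mathbb R}}
\newcommand\G{{\mathbb G}}
\newcommand\T{{\mathsf T}}
\newcommand\F{{\mathcal F}}
\newcommand\err{\operatorname{err}}
\newcommand\diag{\operatorname{diag}}
\newcommand\SL{\operatorname{SL}}
\newcommand\sll{{\mathfrak{sl}}}

\begin{document}
\title{Fictitious Play in Large Games: robust convergence to a completely mixed equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the 90's Krishna and Sj\"ostr\"om proved that, in almost every two player game, continuous time fictitious play cannot converge cyclically from an open set of initial beliefs to an equilibrium in which both players use more than two strategies. We show that the word `cyclically' cannot be removed. For every sufficiently large $n$ there is an open set of $n\times n$ games, in each of which an open set of initial beliefs converges at a polynomial rate to a completely mixed equilibrium. Each of these games also has infinitely many attracting periodic orbits, which accumulate at the equilibrium. The mechanism is that play simulates a copy of itself, and in doing so cancels to first order the effect of any change in the payoffs.
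\end{abstract}

\section{Introduction}

Our aim is to show that fictitious play can robustly learn a mixed equilibrium of large support. Two players have $n\times n$ payoff matrices $A$ and $B$. Their past play is recorded by probability vectors $p^A$ (a row) and $p^B$ (a column), and their utilities are $p^AAp^B$ and $p^ABp^B$. With $BR_A,BR_B$ the best response correspondences, continuous time fictitious play is
\begin{equation}\label{eq:fp}
\frac{dp^A}{dt}\in\frac{BR_A(p^B)-p^A}{t},\qquad
\frac{dp^B}{dt}\in\frac{BR_B(p^A)-p^B}{t},\qquad t\ge1 .
\end{equation}
In the time $\log t$ this is the autonomous \emph{best response dynamics}.

Play approaches the set of equilibria in zero-sum games \cite{Robinson,Hofbauer,Harris} and in non-degenerate $2\times n$ games \cite{Berger}. It need not do so in general. Shapley \cite{Shapley} found an attracting cycle in a $3\times3$ game, and Sparrow, van Strien and Harris \cite{SSH} and van Strien and Sparrow \cite{SS} studied a family around this example in which play is chaotic.

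\subsection{Convergence to a Completely Mixed Equilibrium}

Krishna and Sj\"ostr\"om \cite{KS} gave a general reason for such failures. For Lebesgue almost every game, no open set of initial beliefs converges to an equilibrium in which both players use more than two strategies, \emph{provided} that the sequence of pure strategies played is cyclic. For an open set of $3\times3$ games, van Strien and Sparrow \cite{SS} found infinitely many orbits which do converge, including non-cyclic ones along which the players dither. They did not obtain an open set of such orbits. One might therefore expect the proviso to be a technical one. Our main result is that it is essential.

\begin{theo}[Robust convergence]\label{thm:main}
For every sufficiently large $n$ there are a non-empty open set $\mathcal O$ of $n\times n$ games and $\alpha>0$ with the following property. Each game in $\mathcal O$ has exactly one completely mixed equilibrium $E$, and a non-empty open set of initial beliefs from which the solution of (\ref{eq:fp}) is unique and satisfies
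$$|(p^A(t),p^B(t))-E|=O(t^{-\alpha}).$$
\end{theo}

Here $\mathcal O$ is open in the space $\R^{2n^2}$ of all pairs of matrices. All the orbits we construct follow one and the same sequence of pure strategies, whatever the game in $\mathcal O$. By \cite{KS} this sequence is not cyclic.

\subsection{Abundance of Attracting Periodic Play}

The same games have many other stable long run outcomes.

\begin{theo}[Infinitely many attracting cycles]\label{thm:sinks}
The set $\mathcal O$ can be chosen so that, for every game in it, the best response dynamics has infinitely many attracting periodic orbits. These orbits have bounded periods and converge to $E$.
\end{theo}

For comparison, Simpson \cite{Simpson} found infinitely many attracting periodic orbits in piecewise linear planar maps at exceptional parameters. Van Strien \cite{vS} has posed a version of Palis' conjecture for the non-smooth systems which arise from fictitious play.

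We do not claim that $E$ is stable, or that it is the only equilibrium. So the theorems do not address Hofbauer's conjecture on stability \cite{Hofbauer,OS}. Our proof needs $n$ to be very large, and says nothing about $3\times3$ games.

\subsection{Outline of the proof and related work}

As in \cite{SS}, we work with the flow induced on rays through $E$. Its transition maps are given by matrices of determinant one, and convergence holds if the products of these matrices grow slowly along the orbit. If the game is perturbed, the error made in a cycle builds up as the cycle is repeated. However, such an error has trace zero, so it can be cancelled by committing it again in suitably conjugated coordinates.

We construct a piecewise linear system which simulates itself, in such a way that errors of size $\epsilon$ in the system cause errors of size $O(\epsilon^2)$ in the copy. The copy simulates a further copy, and so on. An open set of orbits passes to deeper and deeper copies, and thereby becomes less and less sensitive to the payoffs. We realise this system in a game whose players dither, as in matching pennies, between one strategy and a class of nearly equivalent ones. The main difficulty is that volume is preserved, so that no direction can be discarded by contracting it. Errors have to be cancelled in every coordinate, including those which organise the cancellation.

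Several ideas come from elsewhere. Cancelling errors by conjugation, and iterating this, is familiar in quantum control \cite{VKL,KLV,BG}, where the sequence of operations is imposed from outside. Self-simulation as a source of robustness is due to G\'acs \cite{Gacs}; see also \cite{DRS}. Computation by piecewise linear maps goes back to \cite{Moore,KCG}. Apart from standard linear algebra, the only results we use without proof are those of Bennett \cite{Bennett} and Morita \cite{Morita} on reversible computation.

\section{Basic results on transition maps}\label{sec:basic}

Let $\Xi(t)\in\R^{2n-2}$ list the coordinates of $tAp^B$ and of $tp^AB$, each measured relative to one fixed strategy of the player concerned. These \emph{payoff differences} determine the best responses. While a pair of pure strategies is played, $\Xi$ has constant velocity, and the velocity of each player's part depends only on the opponent's strategy. The dynamics commutes with scaling.

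Call a piece of orbit \emph{transversal} if it has finitely many switches, each made by one player, between two strategies, by crossing a hyperplane at non-zero speed. Solutions are unique along such a piece. It persists, with the same play, under small changes of the initial point and of the game.

The transition map between switching hyperplanes is then linear and depends continuously on the game. If the piece starts and ends with the same switch, this map has determinant one. Indeed, each straight segment preserves the flux through the hyperplanes. The flux is the same on both sides of a switch, because a player's own strategy does not affect the velocity of his payoff differences.

Call a game \emph{regular} if, for each player, the $n$ possible velocities of his payoff differences span $\R^{n-1}$ and have a vanishing combination with positive coefficients. This is an open condition. A regular game has exactly one completely mixed equilibrium $E$, and $\Xi/t$ is the image of $(p^A,p^B)-E$ under a linear isomorphism.

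\section{Machines and the proofs of the main theorems}

Let $x_0,\dots,x_{D-1}$ be the coordinates on $\R^D$ and $e_0,\dots,e_{D-1}$ the basis vectors. We call $\{x_0>0\}$ the \emph{chart}, and describe rays in it by $\xi_i=x_i/x_0$. Compact and open subsets of the chart are understood as sets of rays. The matrix $E_{ij}(t)$ adds $tx_j$ to $x_i$.

A \emph{machine} is a finite directed graph with a matrix $M_a\in\SL_D(\R)$ on each edge $a$. Each vertex has at most one incoming and one outgoing edge, except that a \emph{fork} has two outgoing edges and a \emph{join} has two incoming edges. These two edges are labelled $+$ and $-$.

For a path $\omega=a_1\cdots a_l$ put $M_\omega=M_{a_l}\cdots M_{a_1}$. A \emph{run} along $\omega$ is a sequence $x,M_{a_1}x,\dots,M_\omega x$ in the chart. Whenever it leaves a fork or enters a join by the edge $\pm$, record the value of $|\xi_1\mp1|$ at that vertex. The largest recorded value is the \emph{width} of the run. Thus runs of width less than one are orbits of a piecewise linear map.

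A \emph{domain} for a machine is a choice of compact sets $K_v$ in the chart, one for each vertex, such that $M_aK_v$ lies in the chart for each edge $a\colon v\to v'$. We write $K_a$ for the set of $x\in K_v$ for which the run $x,M_ax$ has width at most $1/2$.

\begin{prop}[A self-correcting machine]\label{prop:self}
For every large $D$ there is a machine $\mathcal U$ with a domain, together with the following data: a vertex $\sigma(v)$ and an invertible matrix $T_v$ for each vertex $v$, with $\det T_v$ independent of $v$; a path $\sigma(a)$ from $\sigma(v)$ to $\sigma(v')$ for each edge $a\colon v\to v'$; and constants $C>1$ and $L\ge2C^2$. They have the following properties.
\begin{enumerate}
\item[(a)] The path $\sigma(a)$ has at least $L$ edges. For $x\in K_a$ it carries a run from $T_vx$ which stays in the interior of the domain. On this run $x_0$ is strictly between $x_0(x)/C$ and $Cx_0(x)$. Its width is at most the larger of $1/8$ and the width of $x,M_ax$.
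\item[(b)] Perturb each matrix to $\tilde M_a=M_ae^{X_a}$, with $X_a\in\sll_D(\R)$. There are $Y_v\in\sll_D(\R)$, linear in $X=(X_a)$, such that
$$(T_{v'}e^{Y_{v'}})^{-1}\,\tilde M_{\sigma(a)}\,T_ve^{Y_v}=M_a+O(|X|^2).$$
\item[(c)] There is a path $\omega$ from a vertex $v_0$ to $\sigma(v_0)$, carrying a run of width at most $1/8$ in the interior of the domain, with initial vector $x^*$. We have $M_\omega=T_{v_0}\Delta$, where $\Delta$ is a positive diagonal matrix which fixes the ray of $x^*$, does not increase distances in the chart, and does not decrease $x_0$.
\item[(d)] One component of $\mathcal U$ is a single vertex $v$ with a loop edge carrying $\diag(2^{D-1},\frac12,\dots,\frac12)$, and $e_0$ is interior to $K_v$.
\end{enumerate}
\end{prop}

\begin{prop}[Games realise machines]\label{prop:real}
For every sufficiently large $n$ the following holds with $D=2n-3$. Let a machine with a domain and $\epsilon>0$ be given. Then there are a non-empty open set $\mathcal O$ of regular $n\times n$ games, a switching hyperplane $Z$ and linear isomorphisms $F_v\colon\R^D\to Z$ with this property. For each game in $\mathcal O$ and each edge $a\colon v\to v'$ there is $\tilde M_a\in\SL_D(\R)$, within $\epsilon$ of $M_a$, such that a transversal orbit leads from $F_vx$ to $F_{v'}\tilde M_ax$ for every $x\in K_a$. The play along this orbit is non-empty and depends only on $a$.
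\end{prop}

Note that $D$ is the full dimension of $Z$. We prove these propositions in Sections~\ref{sec:self} and~\ref{sec:real}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:real} to $\mathcal U$ with $\epsilon$ small, and fix a game in $\mathcal O$. Put $M^{(0)}_a=\tilde M_a$. Given $M^{(k)}$, let $T_v^{(k)}=T_ve^{Y_v}$ be provided by (b), and define
$$M^{(k+1)}_a=(T^{(k)}_{v'})^{-1}M^{(k)}_{\sigma(a)}T^{(k)}_v\in\SL_D(\R).$$
By (b), $\epsilon_k=\max_a|M^{(k)}_a-M_a|$ satisfies $\epsilon_{k+1}=O(\epsilon_k^2)$. So $\sum\epsilon_k=O(\epsilon)$.

Call a run for the matrices $M^{(k)}$ a run of \emph{level $k$}. Take a run of level $k+1$ in the domain, of width at most $w\in[\frac14,\frac13]$. By (a) and compactness, $T^{(k)}$ and $\sigma$ turn it into a run of level $k$ in the domain, of width at most $w+O(\epsilon_k)$. Hence a run of any level in the domain, of width at most $1/4$, gives a run of level $0$ of width at most $1/3$. This in turn gives a transversal orbit of the game.

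During a step of level $0$, both $|\Xi|$ and the duration are comparable with $x_0$. So, for a constant $c>0$, a step of level $k$ which starts at $x$ satisfies
\begin{equation}\label{eq:growth}
\mbox{duration}\ \ge c\,(L/C)^kx_0(x),\qquad |\Xi|\le c^{-1}C^kx_0(x).
\end{equation}

Take $x^{(0)}$ with ray close to $x^*$, and put
$$x^{(k+1)}=(T_{v_0}^{(k)})^{-1}M^{(k)}_\omega x^{(k)}=\Delta x^{(k)}+O(\epsilon_k|x^{(k)}|).$$
By (c) all the rays $x^{(k)}$ are close to $x^*$. So $\omega$ carries a run of level $k$ from $x^{(k)}$, in the domain and of width at most $1/4$. Call the resulting piece of orbit \emph{stage $k$}. The stages fit together into one orbit, which follows the path $\omega\,\sigma(\omega)\,\sigma^2(\omega)\cdots$.

The numbers $b_k=x_0(x^{(k)})$ are bounded below, and the ratios $b_{k+1}/b_k$ are bounded above. So by (\ref{eq:growth}) the orbit lasts for ever. Comparing $|\Xi|$ in stage $k$ with the duration of stage $k-1$ gives
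$$|\Xi(t)|/t=O\big((C^2/L)^k\big)=O(2^{-k})\quad\mbox{during stage }k.$$
The time at which stage $k$ ends grows at most exponentially in $k$. Hence $|\Xi(t)|/t=O(t^{-\alpha})$, with $\alpha>0$ depending only on $\mathcal U$.

The initial points $F_{v_0}x^{(0)}$ fill an open cone in $Z$. Flowing for a short time we get an open cone in $\R^{2n-2}$. As the game is regular, the small vectors in this cone are the values $\Xi(1)$ for an open set of initial beliefs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sinks}]
At level $k$ the loop in (d) has a simple eigenvalue $\lambda_k$ close to $2^{D-1}$, with eigenvector close to $e_0$. Its other eigenvalues lie inside the unit circle. The corresponding transition map of the game acts linearly on the pair $(\Xi,t)$, which only adds an eigenvalue $1$. So the dominant eigenvector defines an attracting periodic orbit of $\Xi/t$, of period $\log\lambda_k$. On it $t$ is at least $1/(\lambda_k-1)$ times the duration of the step. By (\ref{eq:growth}) the orbit lies within $O(2^{-k})$ of $E$. Since it does not contain $E$, infinitely many of these orbits are distinct.
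\end{proof}

\section{Cancelling errors to first order}

Let $\Lambda={\mathbb Z}[1/D!]$ and $\G=\SL_D(\Lambda)$, with $D$ large. The group $\G$ is generated by elementary matrices, is finitely generated, and is dense in $\SL_D(\R)$. For each $i\ge1$ it contains a diagonal matrix which multiplies $\xi_i$ by $(D!)^{-D}$ and preserves the other $\xi_j$. We call these matrices and their inverses \emph{dilations}.

The \emph{frames} of a word $\omega=a_1\cdots a_l$ are the matrices $g_t=M_{a_1\cdots a_{t-1}}$. When each $M_a$ is replaced by $M_ae^{X_a}$, the product $M_\omega$ becomes $M_\omega(I+\err\omega)+O(|X|^2)$, where
$$\err\omega=\sum_tg_t^{-1}X_{a_t}g_t .$$
For a finite family $\F$ in $\G$ let $[\F]$ denote the operator $X\mapsto\sum_{g\in\F}g^{-1}Xg$. So an edge does not contribute to the error if its frames form a family with $[\F]=0$. This property survives multiplication of $\F$ by a fixed matrix on either side.

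The aim of this section is the following result.

\begin{prop}\label{prop:echo}
Let $\mathcal M$ be a machine with matrices in $\G$ and with a domain. There is a machine $\mathcal E$ with matrices in $\G$, which has a vertex $\hat v$ for each vertex $v$ of $\mathcal M$ and a path $\hat a$ from $\hat v$ to $\hat v'$ for each edge $a\colon v\to v'$, such that
$$M_{\hat a}=M_a,\qquad\err\hat a=M_a^{-1}Y_{v'}M_a-Y_v .$$
Here the $Y_v\in\sll_D$ are linear in the errors of the edges of $\mathcal E$. Each $x\in K_a$ has a run along $\hat a$, whose width is at most the larger of $1/8$ and the width of $x,M_ax$. If $v$ has no incoming edge, then neither has $\hat v$.
\end{prop}

\subsection{Sums of conjugations}

Let $P=\{0\}$ or $P=\{0,2\}$. Let $W$ be the span of the $e_i$ with $i\notin P$. Let $\Gamma$ be the group of signed permutation matrices of determinant one which fix the $e_i$ with $i\in P$. A \emph{cluster} is a family $\{G\gamma u:\gamma\in\Gamma\}$ with $G,u\in\G$, and its \emph{leading columns} are $z_i=Ge_i$, $i\in P$.

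Fix a unit $\tau$ of $\Lambda$, which may be arbitrarily small. Let $z$ range over $e_0$ and the vectors $e_0\pm\tau e_i$, $i\ge1$. For $P=\{0\}$ we use the leading columns $z$. For $P=\{0,2\}$ we use the pairs $(z,z')$ and $(z,z'+\tau z)$, with $z'\in\{e_2,e_2+\tau e_4\}$. Let $u$ range over the products of at most two matrices $E_{ij}(\tau)$.

\begin{lemma}\label{lem:sum}
Take any positive number of clusters for each choice of $u$ and of leading columns. For every $\Lambda$-linear operator $\Theta$ on $\sll_D(\Lambda)$, the matrices $G$ can be chosen so that the union $\F$ of the clusters has $[\F]=\Theta$. This equation persists if any $G$ is replaced by $G\diag(\lambda I_P,N)\in\G$, where $N$ acts on $W$. When $P=\{0\}$, we may also replace the columns $z$ by $gz$, with an arbitrary $g\in\G$ for each $u$.
\end{lemma}

\begin{proof}
Let $h_j$, $j\in P$, be the corresponding rows of $G^{-1}$. Averaging $G^{-1}XG$ over $\Gamma$ keeps the block $(h_jXz_i)_{j,i\in P}$, kills the off-diagonal blocks, and replaces the $W$-block by the scalar which makes the trace zero. This proves the second assertion. Also $|\Gamma|$ is a unit.

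Given the leading columns, we may add to each $h_j$ any form $\eta$ which annihilates them. We claim that, for fixed $u$, the tuples $(z_i\otimes\eta)_{i\in P}$ so obtained span $\sll_D(\Lambda)^P$.

Write $e_{ij}$ for the matrix units. The products $z\otimes\eta$ with $\eta(z)=0$ include $e_{0j}$ for $j\neq0$, the matrices $e_{0j}+\tau e_{ij}$ for $j\ne0,i$, and $e_{0i}\pm\tau(e_{ii}-e_{00})-\tau^2e_{i0}$. These span $\sll_D(\Lambda)$, and so do their conjugates by $g$. This proves the claim for $P=\{0\}$. For $P=\{0,2\}$, subtracting the two pairs gives $(0,z\otimes\eta)$ whenever $\eta$ annihilates $z$ and $z'$. The two choices of $z'$ together give all $\eta$ which annihilate $z$. So we obtain $0\oplus\sll_D(\Lambda)$, and then also the first summand.

The trace form is perfect, since $D$ is a unit. So for each $u$ the sum of the $P$-blocks can be made any linear function of $X$. Let $J$ be the averaged matrix with $P$-block $e_{00}$. It remains to see that the matrices $u^{-1}Ju$ span $\sll_D(\Lambda)$. Now $J$ is diagonal and each $J_{00}-J_{jj}$, $j\neq0$, is a unit. So one conjugation gives $e_{0j}$ and $e_{j0}$, and a second gives the other $e_{ij}$ and $e_{00}-e_{jj}$.
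\end{proof}

The lemma clearly remains true if all clusters are multiplied on the right by a fixed matrix of $\G$.

Call a finite family of compact sets \emph{$\xi_i$-sparse} if the intervals spanned by their $\xi_i$-projections are disjoint, and all but at most one are shorter than $10^{-4}$ times their distance to the others.

A sparse family can be sorted by a tree of forks. Indeed, one of the two outermost intervals is short. Suppose it is the leftmost one, with left end $c$, and let $100d$ be its distance to the others. The function $1-2d/(\xi_i-c+d)$ is within $1/40$ of $-1$ on this interval and within $1/40$ of $1$ on the others. It is approximated by $\xi_1\circ g$ for some $g\in\G$ which keeps all the sets in the chart. Apply $g$, pass a fork, apply $g^{-1}$ on both branches, and repeat with the remaining sets. All runs have width less than $1/8$, and the matrix from the root to each leaf is $I$. Reversing the tree gives a tree of joins.

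\begin{lemma}\label{lem:shield}
Let $K$ be compact in the chart and $\delta>0$. There are families $\F_+,\F_-$ in $\G$ with $[\F_+]=[\F_-]=0$ and $|\F_+|=|\F_-|+1$, whose members keep $K$ in the chart and change $\xi_2$ on $K$ by less than $\delta$. Within each family the images of $K$ are $\xi_3$-sparse.
\end{lemma}

\begin{proof}
Take $P=\{0,2\}$. Choose $w^*\in W$ and a form $\psi$ on $W$ so that the numbers $\psi(\gamma w^*)$ are distinct and non-zero. By dilations and a translation we get $L\in\G$ which preserves $\xi_2$ and sends the $W$-coordinates of $K$ very close to $w^*$. Take $\tau$ small and a translation $F_0=E_{30}(c_0)$ with $c_0$ large.

Lemma~\ref{lem:sum} gives two families of matrices $G\gamma uL$, of equal size, with sums $0$ and $-[\{F_0\}]$. The first is $\F_-$, and the second together with $F_0$ is $\F_+$.

In each cluster a form $x_3-cx_0$, with $c\in\{0,\pm\tau\}$, annihilates both leading columns. So it is non-zero on $GW$. Use the freedom in $\lambda$ and $N$ to make $G|_W$ very small compared with the leading columns, and such that $(x_3-cx_0)\circ G|_W$ is nearly proportional to $\psi$. Then $\xi_2$ is nearly preserved. On the image of $K$ the value of $\xi_3-c$ equals $t\psi(\gamma w^*)$ up to a small relative error, where $t$ is as small as we like. Taking the numbers $t$ of different clusters on very different scales gives sparseness.
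\end{proof}

\subsection{Rigidity}

Consider finitely many \emph{letters} $s$, with matrices $M_s\in\G$ and indeterminate errors $X_s$. A \emph{loop} is a word with matrix $I$. The next lemma is a form of the classical rigidity of $\G$. We include a proof because we need coefficients in $\Lambda$.

\begin{lemma}\label{lem:rigid}
Suppose the $M_s$ generate $\G$ as a semigroup. There is $Y\in\sll_D$, linear over $\Lambda$ in the $X_s$, with the following property. For each word $\omega$, the matrix $M_\omega^{-1}YM_\omega-Y-\err\omega$ is a finite sum of terms $\Theta(\err\varrho)$, where $\varrho$ is a loop and $\Theta$ is a $\Lambda$-linear operator on $\sll_D(\Lambda)$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the module of $\Lambda$-linear forms in the $X_s$, modulo the entries of the errors of all loops. Make $\Lambda\oplus\mathcal N$ a ring with $\mathcal N^2=0$. Then $s\mapsto M_s(I+X_s)$ defines a homomorphism $g\mapsto g+d(g)$ from $\G$ to $\SL_D(\Lambda\oplus\mathcal N)$. We must show that it is conjugation by a matrix $I+Y$.

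By averaging, we may assume that $d$ vanishes on the diagonal matrices with entries $\pm1$. Let $u=E_{ij}(t)$. It commutes with those sign matrices whose $i$th and $j$th entries agree. So $d(u)$ is supported on the diagonal and the entries $(i,j)$ and $(j,i)$.

For $l\ne i,j$, commutation with $u'=E_{il}(1)$ gives $[d(u),e_{il}]=t[d(u'),e_{ij}]$. The left side is supported in column $l$ and the right side in column $j$, so both vanish. Hence $d(u)_{ji}=0$ and $d(u)_{ii}=d(u)_{ll}$. Using $E_{lj}(1)$ we get $d(u)_{jj}=d(u)_{ll}$. The determinant is one and $D$ is a unit, so the diagonal vanishes.

Therefore $d(u)=t\,m_{ij}e_{ij}$, because an additive map from $\Lambda$ to $\mathcal N$ is linear. The commutator relations give $m_{il}=m_{ij}+m_{jl}$. So $m_{ij}=\mu_i-\mu_j$, which is conjugation by a diagonal matrix.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:echo}}

\noindent\emph{Step 1: short loops.}
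Call matrices $g_1,\dots,g_j$ \emph{independent} if the $2j$ forms $x_0\circ g_i$, $x_2\circ g_i$ are linearly independent. Subdivide each edge $a$ into four letters with matrices $I,M',M'',I$. Take $M'$ generic and close to $I$, so that the pairs $I,M'$ and $I,M''$ are independent. Call the first and last letters \emph{trivial}. Add finitely many letters, each forming an independent pair with $I$, which generate $\G$ as a semigroup.

A loop is \emph{short} if it has at most three letters and its frames are independent. Every loop can be decomposed into short ones. To do so, remove the trivial letters, which are short loops themselves. Then connect all frames $g_t$ to one generic $g\in\G$, by new letters in both directions. The loop is the sum of the triangles $g\to g_t\to g_{t+1}\to g$ minus the loops $g\to g_t\to g$. So Lemma~\ref{lem:rigid} gives finitely many short loops $\varrho$ and operators $\Theta_{a,\varrho}$ with
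\begin{equation}\label{eq:loops}
\err a+\sum_\varrho\Theta_{a,\varrho}(\err\varrho)=M_a^{-1}YM_a-Y ,
\end{equation}
where $a$ now stands for its word of four letters.

\medskip\noindent\emph{Step 2: the corrected words.}
By Lemma~\ref{lem:sum} with $P=\{0\}$, choose families with $[\F_{a,\varrho}]=\Theta_{a,\varrho}$. Choose one more family, associated with the empty loop, so that the union $\F_a$ of all these families and of $\{I\}$ has $[\F_a]=0$.

For each $G\in\F_a\setminus\{I\}$ let $\varrho(G)$ be the associated loop, and introduce new letters $s_G$ and $\bar s_G$ with matrices $G$ and $G^{-1}$. After the first letter of $a$ insert, for each such $G$ in turn, the loop
$$s_G\ \varrho(G)\ \Big(\prod_{G'\in\F_a\setminus\{I\}}s_{G'}\bar s_{G'}\Big)\ \bar s_G .$$
The frames of $s_G$ in the new word form the family $\F_a$, and those of $\bar s_G$ form $G\F_a$. So these letters contribute nothing, and the new word has error (\ref{eq:loops}).

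\medskip\noindent\emph{Step 3: separating the uses of a letter.}
Give each letter two \emph{ports}, an entrance and an exit. The two letters leaving a fork of $\mathcal M$ share their entrance, and the two entering a join share their exit. Consecutive letters in a corrected word define a \emph{link} from an exit to an entrance. It carries the image of $K_a$ under the current frame. Each vertex $v$ of $\mathcal M$ defines one further link, which carries $K_v$. It goes from the exit $\hat v$ of the incoming letters to the entrance of the outgoing ones; a missing port is simply added.

We claim that the families can be chosen so that at each port the sets carried by its links are $\xi_2$-sparse, and so that the inserted loops have width less than $1/8$.

Let $K$ be a compact convex set containing all the $K_v$ and their images along the four original letters. Choose $w^*$ and a generic form $\psi$ so that the $\psi(\gamma w^*)$ are distinct. Let $L\in\G$ be a homothety of the chart which sends $K$ very close to $w^*$. For each pair $a,\varrho$ choose a small closed ball $O$ in the chart such that
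\begin{itemize}
\item for each frame $g$ of $\varrho$, including $I$, the set $gO$ lies in the chart and $\xi_2(gO)$ misses $\xi_2(K)$;
\item $\psi\gamma L(O)$ misses $\psi\gamma L(K)$ for every $\gamma$;
\item $|\xi_1\mp1|<1/8$ on $O$, if $\varrho$ is a trivial letter labelled $\pm$.
\end{itemize}
To find $O$, use independence to take a generic vector $p$ with $x_0(gp)=0$ and $x_2(gp)=1$ for all frames $g$. Then perturb it to make all the $x_0(gp)$ positive. In the last case also keep $x_1(p)=\pm x_0(p)$.

We use clusters $G\gamma uL$, with $\tau$ small and with leading columns $p$ in $O$. Consider the finitely many functions $\xi_2\circ g$ and $\psi\circ\gamma uL$ on the chart. By the last assertion of Lemma~\ref{lem:sum} we may assume that the relevant values of these functions at the points $p$ are distinct. Choose a direction $v$ along which all of them have non-zero derivative at these points. The freedom in $\lambda$ and $N$ allows us to arrange that, in the chart,
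$$G\gamma uL(\xi)=p+t\big(\psi(\gamma uL\xi)\,v+o(1)\big).$$
Here $t$ is as small as we like, and so is the term $o(1)$, in the $C^1$ norm on a compact set containing $K$ and all the balls.

The images of $K$ under one cluster thus lie along a line through $p$, and are short compared with their spacing. So each of our functions takes the images under all the clusters concerned to a sparse family, in which $K$ can be included as the one long member. The functions $\xi_2\circ g$ deal with the ports of the letters in the loops $\varrho$, and with the entrance of $s_G$ and the exit of $\bar s_G$. For each new matrix $G\gamma uL$, its composition with $\xi_2$ is, after rescaling, $C^1$-close to $\psi\circ\gamma uL$. This deals with the remaining ports and proves the claim.

\medskip\noindent\emph{Step 4: building the links.}
Apply Lemma~\ref{lem:shield} to the union of all the carried sets, with $\delta$ small enough to preserve sparseness. Write $\F_+=\{F_0,\dots,F_l\}$ and $\F_-=\{F'_1,\dots,F'_l\}$.

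Each exit gets a tree of joins which merges the images under $F_0,\dots,F_l$ using $\xi_3$. It is followed by a tree of forks which sorts the links of this exit using $\xi_2$. Each entrance gets a tree of joins which merges its links, followed by a tree of forks which sorts the images under $F_0,\dots,F_l$. For each link, connect its two leaves. Make a second such system for $\F_-$, directed from the entrances back to the exits.

Finally add turning edges. At an exit, an edge with matrix $F_0$ leads from the port to forward leaf $0$, and an edge with matrix $F_c(F'_c)^{-1}$ leads from backward leaf $c$ to forward leaf $c$. At an entrance, an edge with matrix $F'_{c+1}F_c^{-1}$ leads from forward leaf $c<l$ to backward leaf $c+1$, and an edge with matrix $F_l^{-1}$ leads from forward leaf $l$ to the port. These edges, the trees and the letters form $\mathcal E$.

A point carried by a link crosses it $l+1$ times forwards and $l$ times backwards, and arrives at the entrance with total matrix $I$. This defines the paths $\hat a$, and their widths are as required.

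Suppose a link is used at the frame $g$. Each edge which sorts, connects or merges links, and is used at all, is used once for each member of $\F_+$ or once for each member of $\F_-$. So it contributes no error. All other edges belong to one port $\pi$, and are used in the same way by every link of $\pi$. They contribute $g^{-1}X_\pi g$, with $X_\pi$ independent of the link.

Absorb the $X_\pi$ into the errors of the adjacent letters, and evaluate $Y$ at these modified errors. The path $\hat a$ uses the edges of $\hat v$ at its start and stops before those of $\hat v'$ at its end. So (\ref{eq:loops}) gives the proposition with $Y_v=Y-X_{\hat v}$. \hfill\qed

\section{Proof of Proposition~\ref{prop:self}}\label{sec:self}

The machine $\mathcal E$ is much larger than $\mathcal M$. We close the circle with a fixed machine that can imitate all others.

\subsection{An interpreter}\label{ss:int}

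A \emph{reversible counter machine} is a graph of the kind used above. Its edges change one of finitely many counters by $0$ or $\pm1$, and its forks and joins test whether a counter is positive ($+$) or zero ($-$). Morita \cite{Morita} proved that every deterministic counter machine can be simulated by a reversible one, with extra counters which start at zero.

By Bennett's argument \cite{Bennett}, any computable bijection $f$ of ${\mathbb N}^3$ can then be computed reversibly with the extra counters returning to zero. (Computing, copying and undoing the computation gives $m\mapsto(m,f(m))$. The same machine for $f^{-1}$, run backwards, erases $m$.) Apply this to $(\pi,q,e)\mapsto(\pi,f_\pi(q,e))$, where $f_\pi$ enumerates the finitely supported permutations of ${\mathbb N}^2$.

Fix a finite set of \emph{labels}, regarded as values of $e$. A chain of joins and increments gives the counter machine one entrance for each label, and the reverse chain gives one exit for each label. Add one more counter, the \emph{pool}, from which every increment is taken and to which every decrement is returned. Let $s$ be the total number of counters. It does not depend on the labels.

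We store counters in coordinates. Reserve four \emph{banks} of $s$ coordinates each, with indices at least $4$. To store the number $j$ in $x_c$ with \emph{unit} $u$, a linear form, means to apply $j$ times the map
$$\Pi_c\colon\ x_c\mapsto x_c/64+u .$$
Let $N({\bf n})$ store the vector ${\bf n}$ in the first bank with unit $x_0$. We apply these maps to points of the box
$$\mathcal B=\{|\xi_1|\le2,\ |\xi_i|\le1/64\mbox{ for }i\ge2\},$$
with units $u=x_0+tx_2$, $|t|\le1$. Then $2\xi_c-1$ is within $1/8$ of $-1$ if the counter is zero, and within $1/8$ of $1$ otherwise. A change of coordinates in $\G$ at the vertex, which involves only $x_0,x_1,x_c$ and preserves $x_0$, turns this function into $\xi_1$. Moving one token between two counters has matrix $\Pi_{c'}\Pi_c^{-1}$, of determinant one. So the counter machine becomes a machine in our sense.

An \emph{instruction} is a matrix $M\in\SL_D(\R)$ with the following properties, up to one positive scalar factor. It fixes the basis vectors and preserves the coordinates of one of the last three banks, and $x_0\circ M=x_0+tx_2$ with $|t|\le1$.

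For each instruction there is a fixed routine which sends $N({\bf n})x$ to $N({\bf n})Mx$, for all ${\bf n}$ and all $x$ with $x,Mx\in\mathcal B$. It transfers the counters to the bank which $M$ does not affect, storing them with unit $x_0+tx_2$. Then it applies $M$, after which their unit is $x_0$, and transfers them back. Each transfer is a cycle consisting of a join which tests the target, a fork which tests the source, and the move of one token.

Given a finite set of instructions, we define the \emph{interpreter} as follows.
\begin{itemize}
\item Each instruction is a label, whose exit leads through its routine to its entrance.
\item An exit labelled `fork' leads to a fork on $\xi_1$, and from there to entrances labelled $\pm$.
\item Exits labelled $\pm$ lead to a join on $\xi_1$, and from there to an entrance labelled `join'.
\item There is one further entrance, labelled `start'.
\end{itemize}

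\begin{lemma}\label{lem:int}
Let $\mathcal M$ be a machine all of whose matrices are instructions. To each vertex $v$ of $\mathcal M$ one can assign a vertex of the interpreter and counters ${\bf n}_v$, with sum independent of $v$. To each edge $a\colon v\to v'$ one can assign a path between the corresponding vertices, with matrix $N({\bf n}_{v'})M_aN({\bf n}_v)^{-1}$.

A run of $\mathcal M$ in $\mathcal B$ of width $w$ then gives a run of the interpreter of width at most $\max(w,1/8)$. On it all $|\xi_i|\le2$, and the coordinates outside the banks take only the values they take in the given run. For one chosen vertex $v$ without incoming edges, we can arrange that `start', with suitable counters, leads to the vertex and counters assigned to $v$.
\end{lemma}

\begin{proof}
Number the edges, forks and joins of $\mathcal M$, adding a dummy edge after each vertex with no outgoing edge. A pair $(q,e)$ at an entrance says which of these operations has just been performed, and with which outcome. It determines the next operation and its exit label. This assignment is injective, since at a join the exit label records the incoming edge. So it extends to a permutation $f_\pi$, and the pair for `start' can be included.

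Assign to $v$ the exit at which the fork or edge leaving $v$ begins. Only finitely many computations occur, so a large enough pool is never exhausted.
\end{proof}

Here, and below, bounds on coordinates refer to the coordinates before the changes made at the counter tests.

\subsection{Factoring a matrix inside the box}

Let $h=E_{02}(1)$. Call a matrix \emph{affine} if it preserves $x_0$.

\begin{lemma}\label{lem:factor}
Let $M$ belong to $\G$ or to $\SL_D(\R)$, and let $K$ be compact with $K$ and $MK$ in the chart. Then $M=L_3hL_2hL_1$, where the $L_i$ are affine matrices in the same group and $hL_1K$ lies in the chart.
\end{lemma}

\begin{proof}
The forms $x_0$ and $f=x_0\circ M$ lie in a direct summand of rank two. Add a large multiple of $x_0$ to a basis element of a complement. This gives a form $g$, positive on $K$, such that both $(x_0,g)$ and $(g,f)$ extend to bases. Choose $L_1$ with $x_2\circ L_1=g-x_0$, and then $L_2$ with $x_2\circ L_2hL_1=f-g$. The remaining factor $L_3$ is affine.
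\end{proof}

Suppose each edge $a$ of a machine is given a compact set on which it has runs of width at most $1/2$. We \emph{compile} the machine as follows. Conjugate all matrices by the homothety $\xi\mapsto\kappa\xi$, where $1/\kappa$ is a large integer. Then $h$ becomes $h^{1/\kappa}$. By the lemma we can subdivide each edge into
\begin{itemize}
\item matrices $E_{ij}(t)$ with $i,j\ge1$, from a finite list independent of $\kappa$;
\item translations by $O(\kappa)$, which we may take along any one chosen coordinate;
\item copies of $h$.
\end{itemize}
Along a power of $h$ the value of $x_0$ moves linearly between two positive values. So all intermediate sets lie within $O(\kappa)$ of the origin of the chart. Finally, just before each fork or join restore $\xi_1$ to its original size, and just after it contract $\xi_1$ again. The original vertices are represented by vertices at which $\xi_1$ is contracted. For small $\kappa$ all the runs lie in $\mathcal B$, and their widths are unchanged.

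\subsection{The machine $\mathcal U$}

Take as instructions $I$, the dilations, $h^{\pm1}$, $E_{20}(\pm1/128)$ and the $E_{ij}(\pm1)$ with $i,j\ge1$. A compiled machine over $\G$, with $\kappa$ a power of $(D!)^{-D}$, can be subdivided into instructions without leaving $\mathcal B$. Indeed, to obtain $E_{ij}(t)$ with $t\in\Lambda$ we contract $\xi_j$, apply $E_{ij}(\pm1)$ repeatedly, and expand $\xi_j$ again. A small translation $E_{30}(t)$ is a commutator of $E_{32}(128t)$ and $E_{20}(1/128)$.

Let $\mathcal U$ consist of this interpreter, the loop in (d), and the following \emph{copying routine}. It begins at a vertex $v_0$ without incoming edges, and uses a fifth and a sixth bank with unit $x_0/128$. It transfers the counters of the fifth bank to the sixth, and for each token moved it also creates a token in the first bank. Then it transfers them back and proceeds to `start'. To keep the determinant equal to one, each creation is accompanied by the matrix $64\diag(1,1,1,64^{1-D},1,\dots,1)$.

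Put $K_{v_0}=\mathcal B$. At all other vertices take the set where $|\xi_2|\le1/2$ and all $|\xi_i|\le3$. This is a domain, and $\mathcal U$ depends only on $D$.

Apply Proposition~\ref{prop:echo} to $\mathcal U$, and compile the resulting machine $\mathcal E$ on the compact sets which occur in its runs. At $\hat v_0$ keep the original scale, and begin with dilations. Subdivide into instructions, and apply Lemma~\ref{lem:int} with `start' leading to $\hat v_0$. This defines $\sigma$ and the matrices $T_v$. Each $T_v$ is $N({\bf n}_v)$ times an element of $\G$, and $T_{v_0}=N({\bf n}_{v_0})$.

The counters do not affect $x_0$. So the constant $C$ in (a) is fixed before Lemma~\ref{lem:int} is applied, and inserting the instruction $I$ many times achieves $L\ge2C^2$. This proves (a). A perturbation of $\mathcal U$ induces a perturbation of the matrices of $\mathcal E$ within $\SL_D(\R)$, which depends smoothly on $X$. So (b) follows from Proposition~\ref{prop:echo}.

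Let ${\bf n}$ be the counters required at `start', and obtain $x^*$ from $e_0$ by storing ${\bf n}$ in the fifth bank. This point is interior to $\mathcal B$. The path taken from $x^*$ through the copying routine has matrix $N({\bf n})\Delta$, where $\Delta$ is a power of the diagonal matrix above. Continuing from `start' to $\sigma(v_0)$ gives the path $\omega$ of (c). \hfill\qed

\section{Proof of Proposition~\ref{prop:real}}\label{sec:real}

\subsection{Games close to matching pennies}

Give each player the strategies $\T,0,1,\dots,m$, where $m=n-2$. Take vectors $\theta,\theta',P_j,Q_i\in\R^m$ and numbers $\beta_i>0$. Let $U,V\in\R$ and $w,z\in\R^m$ move according to
$$
(\dot U,\dot w)=\begin{cases}(1,\theta)&B\mbox{ plays }\T,\\(-1,P_j)&B\mbox{ plays }j,\end{cases}\qquad
(\dot V,\dot z)=\begin{cases}(-1,\theta')&A\mbox{ plays }\T,\\(\beta_i,Q_i)&A\mbox{ plays }i.\end{cases}
$$
Put $w_0=z_0=0$. For $\epsilon'>0$ the numbers $U+\epsilon'w_i$ and $V+\epsilon'z_j$ are the payoff differences, relative to $\T$, of a bimatrix game. As $\epsilon'\to0$ the rule for $A$ becomes: play $\T$ if $U<0$, and otherwise maximise $w_i$. The rule for $B$ is similar.

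We call this system a \emph{limit game}. Its transversal orbits, their transition maps and its regularity persist for small $\epsilon'>0$, and then for all nearby games. So it suffices to realise a machine in one regular limit game.

A \emph{shear} of $\R^k$ is a map $x\mapsto x+\max(f(x),0)\,v$, where $f$ is affine and constant along $v$. A \emph{program} is a composition of shears and of affine maps of $\R^k$ with determinant one. It is \emph{smooth on $\Omega$} if, starting in $\Omega$, no shear is applied at a zero of its function $f$.

Fix $\ell\ge4$ and $k=8(\ell+1)$. Write points of $\R^D$ as $(x,y,\rho)\in\R^k\times\R^{D-k-1}\times\R$.

\begin{prop}\label{prop:hard}
Given $\ell$ and $b$, the following holds for all large $n$. Let $\Phi$ be a program of length at most $b$, smooth on a compact set $\Omega$. Then there is a regular limit game with two switching hyperplanes, each with linear coordinates $(x,y,\rho)$. When $\rho>0$, $x/\rho\in\Omega$ and $|y|/\rho$ is small, transversal orbits lead from the first hyperplane to the second, and from the second to the first, by the maps
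$$(x,y,\rho)\mapsto R_i\big(\rho\,\Phi(x/\rho),y,\rho\big),\qquad i=1,2.$$
Here $R_1,R_2$ are linear isomorphisms, and with $R=R_2R_1$:
\begin{enumerate}
\item[(i)] $R_1$ and $R_2$ fix $(0,0,1)$, and they fix $e_j$ and preserve $x_j$ for $j<\ell$;
\item[(ii)] $R^{D-k}=I$;
\item[(iii)] as $g$ ranges over the matrices $R^t$ and $R_1R^t$, the vectors $g^{-1}e_j$, $j<k$, span $\R^D$, and the forms $x_j\circ g$, $j<k$, and $\rho\circ g$ span its dual.
\end{enumerate}
\end{prop}

Thus a bounded program acts on a few coordinates, while $R$ brings all the others within its reach. We prove this in Sections~\ref{ss:rounds}--\ref{ss:span}.

\subsection{Deduction of Proposition~\ref{prop:real}}

\begin{lemma}\label{lem:slab}
Let $C_1,\dots,C_r\subset\R^k$ be compact and convex, and let $\phi_a$ be affine maps of determinant one. Suppose the intervals $x_1(C_a)$ are disjoint, and so are the intervals $x_1(\phi_aC_a)$. Then some program, of length bounded in terms of $r$ and $k$, is smooth on each $C_a$ and equals $\phi_a$ there.
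\end{lemma}

\begin{proof}
Suppose first that $x_1(v)=0$ and that $f$ is affine and constant along $v$. For $c$ outside the intervals and $H$ large, the function
$$\max(f+H(x_1-c),0)-\max(H(x_1-c),0)$$
equals $f$ on the sets to the right of $c$ and $0$ on the others. So four shears apply $x\mapsto x+f(x)v$ to one set and fix the others. Boundedly many such maps give any affine map of determinant one which preserves $x_1$. The same applies to sets separated by $x_2$.

Choose affine functions $g_a$ with disjoint intervals $g_a(C_a)$, whose linear parts are proportional neither to $x_1$ nor to that of $x_1\circ\phi_a$. We can factor $\phi_a$ into three maps. The first preserves $x_1$ and makes the coordinate $x_2$ equal to $g_a$. The second preserves $x_2$ and makes the coordinate $x_1$ equal to $x_1\circ\phi_a$. The third preserves $x_1$. Apply the first paragraph to each of them.
\end{proof}

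Take $\ell$ so large that the four banks have indices less than $\ell$. We use $(x,y,\rho-x_0)$ as the standard coordinates of $\R^D$, so that the origin of the chart is fixed by $R_1$ and $R_2$. Let $\tau=10^{-4}$. As instructions take $R$ and the matrices $g^{-1}Eg$, where $g\in\{I,R_1\}$ and $E$ is one of the maps
$$x_2\mapsto x_2+tx_j,\qquad x_j\mapsto x_j+tx_2,\qquad x_2\mapsto x_2+t(\rho-x_0).$$
Here $j<k$, $j\neq2$, $t\in\{\pm\tau,\pm\sqrt2\,\tau\}$, and $E$ leaves $y$ and $\rho$ unchanged. The graph of the resulting interpreter does not depend on $n$.

\medskip\noindent\emph{The interpreter is carried out by a bounded program.}
Replace each of its edges by a chain of $2(D-k)$ steps, or two more if the edge carries $R$. The steps are followed alternately by $R_1$ and $R_2$. For an edge with matrix $g^{-1}Eg$, apply $E$ in the first step if $g=I$, and in the second if $g=R_1$. Counter operations and the coordinate changes at tests commute with $R_1,R_2$ by (i), and are applied in the first or last step. By (ii) the chain has the matrix of its edge.

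Number the vertices of the subdivided graph, consecutively along the interior of each chain. At vertex $j$ add $10jx_0$ to $x_1$; this also commutes with $R_1,R_2$. Normalise $\rho=1$. At vertex $j$ allow the points with $x_0$ very close to $1$, and with $x_1-10jx_0$ and the other coordinates of $x$ bounded by $4$. For the branch $\pm$ of a fork or join require also $\pm(x_1-10jx_0)\ge1/8$.

To each step assign the set of allowed points with allowed image. All steps of a chain, other than the first two and the last, are the same map $x_1\mapsto x_1+10x_0$. So their sets can be replaced by their convex hull. This leaves four sets for each edge, and Lemma~\ref{lem:slab} gives a program $\Phi$ whose length is bounded independently of $n$.

Apply Proposition~\ref{prop:hard} to $\Phi$. The limit game reproduces every run given by Lemma~\ref{lem:int} which has width at most $3/4$, provided the $\xi_j$ with $j\ge\ell$ are small enough along it.

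\medskip\noindent\emph{Every machine is approximated by instructions.}
Let $o$ be the vector at the origin of the chart. Conjugate the instructions by powers of $R$, and use the density of ${\mathbb Z}\tau+{\mathbb Z}\sqrt2\,\tau$. By (iii), words in the instructions approximate every map $I+e_2\otimes f$ with $f(e_2)=f(o)=0$, and every map $I+v\otimes x_2$ with $x_2(v)=0$. Taking commutators, they approximate every $E_{ij}(t)$ with $j\ge1$, including $h$. All letters of these words fix $o$, and their partial products can be bounded independently of the accuracy.

A small translation $E_{20}(t)$ is approximated by words which move only $\xi_2$, and by at most $3\tau$. To restore or contract $\xi_1$, we rescale $x_1$ and $x_2$ reciprocally in many small steps. Each step is a product of four matrices $E_{12},E_{21}$ with small entries, so this can be approximated within $\mathcal B$ without changing the other coordinates.

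Now compile the given machine on the sets $K_a$ with $\kappa$ small, and then approximate each factor closely enough. The runs stay in $\mathcal B$, have width at most $3/4$, and have $\xi_j=O(\kappa)$ for $j\ge\ell$. By Lemma~\ref{lem:int} the limit game realises the machine to within $\epsilon/2$, and the maps $F_v$ have equal determinants. Transversality is uniform on the compact sets $K_a$. So an open set of regular games realises the machine to within $\epsilon$, and $\det\tilde M_a=1$ by Section~\ref{sec:basic}. \hfill\qed

\subsection{Rounds of play}\label{ss:rounds}

We turn to Proposition~\ref{prop:hard}. For each player call the last $k/2$ strategies \emph{core} strategies, and call $1,\dots,d$ \emph{outer} strategies, where $d=m-k/2$. Note that $2d+1=D-k$. Put $\theta_i=-i$ and $\theta'_i=i$ for outer $i$, and $\theta_i=\theta'_i=0$ for core $i$. Write $\star$ for strategy $1$ of player $A$. Let $\beta_\star=\beta=1+\gamma$ with $\gamma>0$ small, and let all other $\beta_i$ equal $1$.

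A \emph{round} starts at $U=0$, $V=-r$, and has four phases. In phase I only $B$ plays $\T$, in II neither does, in III only $A$ does, and in IV both do. If $\star$ is not used, each phase lasts for time $r$. We need three special kinds of round, in each of which $B$ uses a single strategy $j$ besides $\T$.

\medskip\noindent\emph{Gates.} Player $A$ plays $0$, except that a core strategy $i$ may take over at the end of phase II. Let the $i$th entry of $P_j$ be $1/g>0$. Then $i$ is played for time $g\max(w_i,0)$, where $w_i$ is measured at the end of phase II.

\medskip\noindent\emph{Sweeps.} In phase I player $A$ runs through a set $I\not\ni\star$ of outer strategies in decreasing order, and then plays $0$. The durations $t_l$ are related to the initial values by $w_i=\sum_{l\in I}\min(i,l)\,t_l$ for $i\in I$. This relation is invertible.

\medskip\noindent\emph{$\star$-rounds.} Player $A$ plays $\star$ and then $0$ in phase I, and $0$ and then $\star$ in phase II. Let $\varsigma$ be the $\star$-entry of $P_j$, and put $u=r-\beta w_\star$ at the start of the round. Then $0$ is played for times $u$ and $u/\varsigma$, and phases I and II each last $r-\gamma w_\star$. The next round starts with
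\begin{equation}\label{eq:star}
r'=r+\gamma(1-1/\varsigma)u,\qquad w_\star'=w_\star+(\varsigma-1)(r-\gamma w_\star+r').
\end{equation}
This linear map of $(r,w_\star)$ has determinant one.

\medskip
Gates and sweeps for $B$ are the mirror images under time reversal. They take place at the beginning of phase II and at the end of phase III respectively.

For core strategies put $Q_i-Q_0=e_i+2e_{i+1}$, with indices taken cyclically in the core, and $P_j-P_0=-e_j$. On the $k$ core coordinates of $(w,z)$ consider the \emph{linear gates}
$$z\mapsto z+g(w_i+c)(e_i+2e_{i+1}),\qquad w\mapsto w-g(z_j+c)e_j\qquad(g>0,\ c\in\R),$$
and the \emph{shear gates}, in which the bracket containing $c$ is replaced by its positive part.

\begin{lemma}\label{lem:gates}
A program of bounded length is a composition of boundedly many gates.
\end{lemma}

\begin{proof}
With $c=0$, the product of the two linear gates with the same index and reciprocal values of $g$ has order six. So inverses are available. The commutator of the $i$th gate of $A$ and the $(i+1)$th of $B$ adds an arbitrary multiple of $w_i$ to $w_{i+1}$. These maps generate the special linear group of $w$.

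The vectors $e_i+2e_{i+1}$ form a basis. So conjugation gives all maps which add a linear function of $w$ to $z$, or conversely, and hence all of $\SL_k(\R)$. The constants $c$ give translations. All these words have bounded length. Finally, every shear which is not a translation is conjugate to a shear gate.
\end{proof}

Divide the core strategies of $A$ into $\ell+1$ groups of four. For each group take the form $w_{i_1}+w_{i_2}-w_{i_3}-w_{i_4}$, and call these forms $\varphi_0,\dots,\varphi_\ell$. We identify the core space with $\R^k$ so that $x_j=\varphi_j$ for $j\le\ell$. Write $\Phi$ as a word in gates. By appending a trivial word, we may assume that every core strategy has a linear gate in it.

\subsection{The reference path}

Rounds are grouped in blocks of four. Player $A$ is \emph{active} in the fourth round of each block and $B$ in the second. An active player plays $0$ or performs a special round. In every other round he plays an outer strategy reserved for that round, called a \emph{clock} strategy. In one period the special rounds occur in the following order:
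\begin{quote}
the gates of $\Phi$; two sweeps of $A$; a $\star$-round with $\varsigma=2$;\\
the gates of $\Phi$; a $\star$-round with $\varsigma=2/3$; two sweeps of $B$.
\end{quote}
The two hyperplanes are taken at the starts of the two lines. The number $\nu$ of rounds is bounded independently of $n$, and we take $\gamma$ small compared with $1/\nu$.

The outer strategies other than $\star$ and the clock strategies are called \emph{spare}. Each player's two sweeps partition his outer strategies other than $\star$. Each contains a spare strategy. A sweep of $A$ does not contain the clock strategy which follows it, and a sweep of $B$ does not contain the one which precedes it.

We construct a closed \emph{reference path} $(r^\circ,w^\circ,z^\circ)$ with the given velocities. At the start of each round we write an actual state as
$$r=\rho r^\circ,\qquad(w,z)=\rho\,(w^\circ,z^\circ)+(\bar w,\bar z).$$
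We call $(\bar w,\bar z)$ the \emph{deviation}. Its core part will be $\delta x$, with $\delta$ small. Rounds which are not special change neither $\rho$ nor the deviation. The reference durations in special rounds are as follows.
\begin{itemize}
\item In a sweep, each $t_l$ equals $1/(4m)$.
\item In both $\star$-rounds $u=1/2$. So $r^\circ$ goes from $1$ to $1+\gamma/4$ and back.
\item In a gate with parameters $g,c$, the coordinate which is read has reference value $\delta(c+c')$, and the reference duration is $g\delta c'$. For a shear gate $c'=0$. For a linear gate $c'>0$ is so large that the actual duration is always positive.
\end{itemize}
The reference path need not follow best responses during gates. The actual duration minus $\rho$ times the reference duration is exactly what is needed to apply the gate to $x/\rho$. Choose the numbers $c'$ so that, in each copy of $\Phi$, all core strategies of $B$ have the same total reference duration. Their net reference effect on each $\varphi_j$ is then zero. Take $\delta$ so small that all gate durations are less than $r/2$.

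We now define $w^\circ$ and the $P_j$. Consider first the entries of $w^\circ$ which do not belong to clock strategies. In an active round of $A$, prescribe them at the start of the round and at the end of phase II. Those of the strategies in use take the values required above, and the others are negative. The entries used in a sweep are also negative at the end of phase II. This determines these entries at the start of the next round. At the start of the second round of a block, choose them freely.

Throughout, require that $\varphi_j(w^\circ)$ equals the reference effect of the core strategies of $B$ accumulated so far. This is possible because each $\varphi_j$ has two coefficients of each sign.

Next let $a_1,a_2,a_3$ be the clock strategies of $A$ in a block, and let $H$ be much larger than all the numbers chosen so far. At the start of the first, second and fourth rounds give the clock entries the following values: $2H$ for the strategy of this round, $-H$ for that of the previous round, $-4H$ for that of the next round, and $-10H$ otherwise. The exception is that entries used in a sweep start that sweep with the values it requires.

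Let $2(P_0+\theta)$ have the entries $-3H$ at every $a_2$, $6H$ at every $a_3$, and zero elsewhere. For each sweep of $B$ impose on the spare vectors the condition that the \emph{sweep sum} $\sum_lt_l(P_l-P_0)$ vanishes for the reference durations. This determines $w^\circ$ at the start of each third round. Finally, each clock vector $P_j$ is determined by requiring that its round leads to the next prescribed value.

The value of $w^\circ$ at the end of phase II is the mean of its values at the starts of this round and the next, up to terms small compared with $H$. So in a clock round the intended entry falls from about $2H$ to about $H/2$, and stays above all others. In an active round all entries which are not meant to be used are negative during phases I and II. So $A$ plays as intended, with transversal switches. Each $\varphi_j$ vanishes on $\theta$, on $P_0$ and on the clock vectors, and we require it to vanish on the spare vectors too.

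The path $z^\circ$ and the vectors $Q_i$ are defined in the same way in reversed time, with $Q_\star=Q_0$ and without the forms $\varphi_j$.

A spare strategy is used only while the opponent plays $\T$. So, subject to the sweep sums, the spare vectors can be chosen arbitrarily without affecting the play, as long as the outer deviation is small enough.

Define $R_1$ by the sweeps of $A$ and the first $\star$-round, and $R_2$ by the second $\star$-round and the sweeps of $B$. These maps are linear and preserve the $\varphi_j$. Moreover, $R_i-I$ depends only on the outer deviation.

\subsection{Choosing the spare vectors}

In this subsection $\bar w,\bar z\in\R^d$ denote the outer deviations. By (\ref{eq:star}), a $\star$-round multiplies $\bar w_\star$ by $r^\circ/r'^\circ$ and subtracts $\beta\gamma(1-1/\varsigma)\bar w_\star/r'^\circ$ from $\rho$. Our two values of $1-1/\varsigma$ are $\pm1/2$. So the two $\star$-rounds together restore both $\bar w_\star$ and $\rho$. Thus $R$ acts on the outer deviation by
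\begin{equation}\label{eq:R}
\bar z'=\bar z+\tilde Q\bar w,\qquad\bar w'=\bar w+\bar w_\star v+\tilde P\bar z',\qquad v_\star=0 ,
\end{equation}
for certain matrices $\tilde P,\tilde Q$ and a vector $v$.

Let $C_B\subset\R^d$ consist of the deviations $\bar z$ for which the change in the sweep durations is a combination of clock strategies and of the two reference sweeps. Define $C_A$ likewise, including also the $\star$-axis. Their dimensions are bounded independently of $n$. By choosing the spare vectors, we can make $\tilde P$ and $\tilde Q$ arbitrary extensions of $\tilde P|_{C_B}$ and $\tilde Q|_{C_A}$.

First we perturb these restrictions. In each spare coordinate we may slightly change the differences $P_j-P_0$ for clock $j$ and the two sweep sums, independently of each other. We then adjust $P_0$ so that the reference path closes, and keep the value of this coordinate at its own sweep. The play is not affected. The same holds for $q_i=Q_i-\beta_iQ_0$, where $i$ is a clock strategy or $\star$, and for the sweep sums of $A$.

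For $d$ large, a generic such perturbation achieves the following:
\begin{equation}\label{eq:generic}
\tilde P|_{C_B}\mbox{ and }\tilde Q|_{C_A}\mbox{ are injective},\qquad\tilde QC_A\cap C_B=0,\qquad v\notin C_A .
\end{equation}
Two points need checking here.

The first concerns the image of $e_\star$ under $\tilde Q$. As $r$ is restored, it is the outer part of $\sum_i\dot t_i(Q_i+\beta_i\theta')$, where $\dot t_i$ is the derivative with respect to $\bar w_\star$ of the total time spent on $i$. We have $\dot t_\star=4+O(\gamma)$ and $\sum\beta_i\dot t_i=O(\gamma\nu)$. Because the reference path closes, $Q_0+\theta'$ is a combination of the $q_i$ in which $q_\star$ has coefficient $O(1/\nu)$. So $q_\star$ appears in $\tilde Qe_\star$ with the non-zero coefficient $4+O(\gamma)$.

The second concerns $v$. Change a spare coordinate of $w^\circ$ at the start of the first $\star$-round only. This changes the clock vectors of that round and of the previous one. The duration of the previous round does not depend on $\bar w_\star$, while by (\ref{eq:star}) that of the $\star$-round does. So the corresponding coordinate of $v$ changes. This proves (\ref{eq:generic}).

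Now let $J$ be a $d\times d$ matrix with the distinct eigenvalues
$$-4\sin^2\frac{\pi l}{2d+1},\qquad l=1,\dots,d,$$
with $v$ as one eigenvector and the other eigenvectors generic. Then none of these others lies in $C_A+\R v$. Moreover $JC_A\cap\tilde PC_B=0$. To see that this is generic, take a space $C'$ of the same dimension as $C_A$, spanned by sums of disjoint pairs of eigenvectors other than $v$. Then $v$, $C'$ and $JC'$ are independent. So a conjugation which fixes $v$ takes $C'$ to $C_A$ and puts $JC'$ in general position.

On $J^{-1}\tilde PC_B$ define $\tilde Q$ as the inverse of $J^{-1}\tilde P|_{C_B}$. By (\ref{eq:generic}), $\tilde Q$ is then injective on $C_A\oplus J^{-1}\tilde PC_B$. Extend it to an isomorphism and put $\tilde P=J\tilde Q^{-1}$. This agrees with the given values on $C_B$.

Since $v$ is an eigenvector of $J$ and $v_\star=0$, the characteristic polynomial of (\ref{eq:R}) is $\det((\mu-1)^2I-\mu J)$. Its roots are the $(2d+1)$th roots of unity other than $1$, and they are simple. As $R$ is the identity where the outer deviation vanishes, (ii) follows.

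The core vectors and the invertibility of $\tilde P,\tilde Q$ show that
\begin{equation}\label{eq:span}
\mbox{the vectors }P_j+\theta\mbox{ span }\R^m,\mbox{ and so do the vectors }Q_i+\beta_i\theta' .
\end{equation}
The closed reference path uses every strategy for a positive time. So the limit game is regular.

Two choices remain, and neither affects (\ref{eq:R}) or (\ref{eq:span}). First, choose the core entries of the spare vectors $Q_i$ generically, subject to the sweep sums. Secondly, take a small generic vector $\Psi$ in the outer coordinates of $w$. Add $\varphi_\ell(P_j)\Psi$ to every $P_j$, and $\varphi_\ell(w^\circ)\Psi$ to $w^\circ$. This changes only the core vectors, and it changes the reference path only during the copies of $\Phi$.

Put $y=(\bar w-\delta x_\ell\Psi,\bar z)$. The gates preserve $y$, so the transition maps have the form stated in Proposition~\ref{prop:hard}, and (i) holds. In these coordinates $e_\ell$ has outer deviation $(\delta\Psi,0)$.

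\subsection{Proof of the spanning property}\label{ss:span}

Both spans in (iii) are invariant under $R$. So it suffices to show that no complex eigenvector of $R$ is killed by all the forms, and that no left eigenvector kills all the vectors.

An eigenvector with eigenvalue $1$ has zero outer deviation, so it has $x\ne0$ or $\rho\ne0$. For an eigenvalue $\mu\neq1$, equation (\ref{eq:R}) shows that $\bar w\ne0$ and that $((\mu-1)^2I-\mu J)\bar w$ is a multiple of $v$. Hence $\bar w$ is not in the complexification of $C_A$. The core entries of the spare $Q_i$ allow us to add, to one core coordinate of $R-I$, any form in $\bar w$ which vanishes on $C_A$. So for our generic choice the eigenvector has $x\ne0$.

A left eigenvector with $\mu\ne1$ depends only on the outer deviation. By (\ref{eq:R}) it does depend on $\bar w$. So it is non-zero on $e_\ell$, because $\Psi$ is generic.

It remains to exclude a conserved linear form, and this is the purpose of the $\star$-rounds. Suppose that $\eta R=\eta$, and that both $\eta$ and $\eta'=\eta R_1^{-1}=\eta R_2$ vanish on the $e_j$, $j<k$. Then
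$$\eta-\eta'=\eta'(R_1-I)=-\eta(R_2-I).$$
The middle expression depends only on $\bar w$, and the last only on $\bar w_\star$ and $\bar z$. So $\eta-\eta'$ is a multiple of $\bar w_\star$. It vanishes at $e_\ell$, and is therefore zero.

Within each $R_i$, the changes in the sweep durations and $\bar w_\star$ are independent forms. So $\eta$ is preserved by each sweep and each $\star$-round separately. It is also preserved by the gates. At the start of any round we can write
$$\eta=\big(a-\eta_z(\theta')\big)\,r+\eta_w(w)+\eta_z(z),$$
where only the number $a$ depends on the round.

The gates and sweeps show that $\eta_w(P_j+\theta)$ does not depend on $j$. Player $B$ spends half of each round on $\T$ and the reference path closes, so this number is zero. Similarly $\eta_z(Q_i+\theta')$ has one value $s$ for all $i\ne\star$. Put $q=\eta_z(Q_\star+\beta\theta')/\beta$. Since the path closes, a positive combination of $s$ and $q$ vanishes. So $\max(|s|,|q|)\le|s-q|$.

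In a round without $\star$, the number $a$ decreases by $2s$. For a $\star$-round, with next value $a'$, conservation reads
$$(a'+q)\,r'-(a-q)\,r+(s-q)(1+1/\varsigma)\,u=0 .$$
Here $r$ and $u$ are independent, so (\ref{eq:star}) gives
$$a'+q=a-q=-\frac{(s-q)(\varsigma+1)}{\gamma(\varsigma-1)} .$$
For our two $\star$-rounds these values are $-3(s-q)/\gamma$ and $5(s-q)/\gamma$. But they differ by at most $2\nu|s-q|$, and $\gamma<1/\nu$. So $s=q=0$ and $a=0$. By (\ref{eq:span}) also $\eta_w=\eta_z=0$, and so $\eta=0$. This proves (iii) and completes the proof of Proposition~\ref{prop:hard}. \hfill\qed

\section{Conclusion}

In large games, convergence of fictitious play from an open set of beliefs to a completely mixed equilibrium does not require any exact relation between the payoffs. The obstruction found by Krishna and Sj\"ostr\"om applies to each cycle separately. In our games it keeps the attracting cycles of Theorem~\ref{thm:sinks} away from $E$, but these cycles come arbitrarily close to $E$, and non-cyclic play converges to it.

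Two questions remain open. We do not know the smallest $n$ for which Theorem~\ref{thm:main} holds, and in particular whether it holds for $n=3$. Nor do we know whether, for some $n\ge3$, a completely mixed equilibrium can attract almost every initial belief in an open set of games.

\end{document}
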